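# Squaring the Margin Rate of the Complete Hinge Loss by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on the complete hinge loss follows the max-margin ray up to a bounded residual, so its margin converges at the rate $\mathcal O(1/t)$. We ask what this residual does. For almost every separable data set, with any fixed step size and any initialization, we show that it is eventually quasi-periodic, with frequencies set by the SVM dual variables. It equidistributes in a finite union of boxes that tiles space, possibly with multiplicity, under a lattice generated by the support vectors. The residual can therefore be averaged away. Subtracting the first half of the iterates from the second half gives a classifier whose margin and direction converge at the rate $1/t^2$ up to logarithms, with no change to training, and this exponent is exact. The same rate holds for full-batch Pegasos on data that need not be separable.

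## 1 Introduction

For signed examples $z_i=y_ix_i$, the complete hinge risk of Lizama (2020) is
$$\widehat{\mathcal R}(u,\beta)=-\sum_{i=1}^n \mathbb 1[\langle u,z_i\rangle\le\beta]\,\langle u,z_i\rangle-\mathbb 1\big[\min_i\langle u,z_i\rangle\ge\beta\big]\,\frac{\alpha}{\eta}\beta .$$
Gradient descent with step size $\eta$ drives the hinge loss at threshold $\beta$ to zero, raises $\beta$ by $\alpha$, and repeats. Lizama obtains a margin rate of $\mathcal O(n/t)$ and a directional rate of $\mathcal O(\sqrt{n/t})$ by trapping the iterates $u_t$ in a polytope that slides along the max-margin ray. That argument uses only the boundedness of the trap. Here we ask: *what is the smallest trap, and how do the iterates move inside it?*

We find that the smallest trap tiles space, and that the motion inside it is a torus rotation. A rotation cancels its own fluctuations far better than noise does. As a result, the vector
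$$\hat u_t=\sum_{s=t}^{2t-1}u_s-\sum_{s=0}^{t-1}u_s \tag{1}$$
converges in margin and direction at the rate $\tilde{\mathcal O}(1/t^2)$ on almost every separable data set, although the iterates themselves have error of order $1/t$.

For the logistic loss the margin rate is $\mathcal O(1/\log t)$, and the residual typically converges (Soudry et al., 2018). Normalized gradients give $\mathcal O(1/t)$ (Ji and Telgarsky, 2021). Faster rates have come from changing the algorithm. Momentum gives $\tilde{\mathcal O}(1/t^2)$ (Ji et al., 2021), while norm rescaling (Wang et al., 2023) and a dual method (Apidopoulos et al., 2022) give exponential rates. To our knowledge, no rate beyond $1/t$ was known for fixed-step descent on the complete hinge, or for averages of its iterates.

The closest mathematics concerns quantization and piecewise translations. Invariant sets of such maps tile space with some multiplicity (Güntürk and Thao, 2020; Volk, 2017), and the multiplicity is one for error diffusion on acute simplices (Adler et al., 2017). For a single scalar channel, a nearly quadratic gain from averaging is known in $\Sigma\Delta$ modulation (Güntürk, 2004). The combination (1) is a form of Richardson extrapolation (see Bach, 2021).

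When the multiplicity exceeds one, these works give only a finite-to-one map onto a rotation, and Volk leaves even ergodicity open. Such a map is too weak for our purpose, because a discontinuous gluing of the sheets can make ergodic sums grow polynomially, as they do for interval exchanges (Zorich, 1997). We show that higher multiplicity does occur for the complete hinge. Our main new step is to prove that the sheets are nevertheless glued continuously.

In **Section 2** we determine the limit dynamics and the rates on separable data, and give examples that mark the limits of both results.

In **Section 3** we treat a variant of the loss that needs no separability, and obtain the same rate for Pegasos.

In **Section 4** we discuss the scope of the results and some open problems.

### 1.1 Notation and Definitions

Let $Z=(z_i)_{i=1}^n\subset\mathbb R^d$, and fix any $\eta,\alpha>0$. "Almost every data set" refers to Lebesgue measure on $\mathbb R^{n\times d}$. Inequalities between vectors are coordinatewise. Constants may depend on $Z,\eta,\alpha$ and $u_0$.

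**Definition 1.1.** The *complete hinge iterates* start from any $u_0$ and from $\beta_0=0$. With $S_t=\{i:\langle u_t,z_i\rangle\le\beta_t\}$, they obey
$$u_{t+1}=u_t+\eta\sum_{i\in S_t}z_i,\qquad \beta_{t+1}=\beta_t+\alpha\,\mathbb 1\big[\min_i\langle u_t,z_i\rangle\ge\beta_t\big].$$
*Stage $k$* is the set of times with $\beta_t=k\alpha$, and $t_k$ is its last time.

**Definition 1.2.** For separable $Z$, let $\bar u$ be the unit max-margin separator, $\gamma>0$ its margin, and $w^*=\bar u/\gamma$. The *margin gap* of $u$ is $\Delta(u)=\gamma-\min_i\langle u,z_i\rangle/\|u\|$. The points with $\langle w^*,z_i\rangle=1$ are the *support vectors*. We number them $z_1,\dots,z_m$ and make them the rows of $\Gamma$. Put
$$G=\eta\,\Gamma\Gamma^\top,\qquad \Lambda=G\mathbb Z^m,\qquad b=\alpha\mathbf 1,\qquad r_t=\Gamma u_t-\beta_t\mathbf 1 .$$
We call $r_t$ the *residual*.

**Definition 1.3.** A *box* is a bounded set $\prod_i(a_i,a_i']\subset\mathbb R^m$. An *elementary set* is a finite union of boxes. A function is *piecewise constant* (or *piecewise affine*) if every elementary subset of its domain splits into finitely many boxes on which it is constant (or affine).

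Elementary sets are closed under translation, finite union, intersection and difference. A nonempty elementary set has nonempty interior.

## 2 Limit Dynamics and Convergence Rate (Separable Data)

This section states the results and explains how they fit together. The proofs are in Appendix A. We use three conditions on the data.

**Assumption 2.1.** The support vectors are linearly independent.

Then $\omega=G^{-1}b$ is defined. It is the rescaled SVM dual solution, since $\alpha w^*=\eta\sum_i\omega_iz_i$, and so $\omega\ge0$.

**Assumption 2.2.** (a) The numbers $1,\omega_1,\dots,\omega_m$ are linearly independent over $\mathbb Q$. (b) For each $i$, so are $G_{i1},\dots,G_{im},b_i$.

Part (a) forces $\omega>0$. By the Kronecker–Weyl theorem, it also makes every orbit of translation by a nonzero integer multiple of $b$ equidistribute in the torus $\mathbb R^m/\Lambda$. The third condition quantifies this, and is needed only for the rate.

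**Assumption 2.3.** For every $R$ there is a $C$ such that, for all boxes $Q$ with sides at most $R$ and all $K\ge2$,
$$\Big|\sum_{l=0}^{K-1}\#\big(Q\cap(\Lambda-lb)\big)-K\,\frac{\operatorname{vol}Q}{\det G}\Big|\le C\log^{m+2}K .$$

**Lemma 2.1 (Genericity).** For each fixed $b$ with nonzero coordinates, almost every positive definite $G$ satisfies Assumptions 2.2 and 2.3. Almost every separable data set satisfies Assumptions 2.1–2.3.

The support vectors need not span $\mathbb R^d$, and $\eta$ need not be small. The remaining lemmas use only Assumptions 2.1 and 2.2.

### 2.1 Reduction to the Support Vectors

Let $X=(0,\infty)^m$, and let $\mathbb 1[r\le0]\in\{0,1\}^m$ mark the nonpositive coordinates of $r$. Define
$$T(r)=r+G\,\mathbb 1[r\le0]-\mathbb 1[r\in X]\,b. \tag{2}$$

**Lemma 2.2 (Reduction).** There is a vector $u^\perp$ such that, for all large $t$,
$$r_{t+1}=T(r_t),\qquad u_t=\beta_tw^*+\Gamma^\dagger r_t+u^\perp .$$

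**Lemma 2.3 (Dissipation).** There is a bounded set $B_0$ such that every bounded $B$ has $T^t(B)\subset B_0$ for all large $t$. The time taken to return to $X$ is bounded on bounded sets.

### 2.2 Passing to the Stage Map

Let $F:X\to X$ be the first return map of $T$, so that $r_{t_{k+1}}=F(r_{t_k})$ for large $k$. By Lemma 2.3, $F(r)-r$ is piecewise constant with values in $\Lambda-b$. Modulo $\Lambda$, then, $F$ is the rotation by $-b$.

**Lemma 2.4 (Attractor).** There are an elementary set $\Omega\subset X$ and an integer $\nu\ge1$ with the following properties.

1. Every coset of $\Lambda$ contains exactly $\nu$ points of $\Omega$.
2. $F$ maps $\Omega$ bijectively onto itself.
3. Every bounded $B\subset X$ has $F^k(B)\subset\Omega$ for all large $k$.

This is the analogue for $F$ of Volk's finiteness theorem. It says that the rotation determines the residual up to $\nu$ choices. The next definition tracks these choices through the update counts.

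**Definition 2.1.** A *strand over* $y\in\mathbb R^m$ is a sequence $(N_k)_{k\in\mathbb Z}$ in $\mathbb Z^m$ such that the points $y+GN_k-kb$ form an orbit of $F$ in $\Omega$.

By Lemma 2.4 there are exactly $\nu$ strands over each $y$, and any two of them differ at every index.

**Lemma 2.5 (Strands Persist).** There are $L\in\mathbb N$ and $\delta>0$ such that, whenever $\|y-y'\|_\infty<\delta$, each strand over $y$ is *close* to a strand over $y'$. Here close means that the two differ at fewer than $L/3$ of any $L$ consecutive indices.

The idea is as follows. A small change in one coordinate of $y$ alters the update rule only at near-ties. By Assumption 2.2(b) these are far apart in time, and each one lies on at most one strand. After the near-tie, the disturbed strand must rejoin the attractor. The other $\nu-1$ strands have kept their places, so the only place left is its own.

**Lemma 2.6 (Labeling).** Let $q=\nu!$. The strands over $y$ can be labeled $N^1(y),\dots,N^\nu(y)$ so that each $N^s_k$ is piecewise constant in $y$, and the maps $\Psi^s_k(y)=y+GN^s_k(y)-kb$ satisfy
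$$\Psi^s_{k+ql}(y)=\Psi^s_k(y+q\lambda-qlb)\qquad(\lambda\in\Lambda,\ l\in\mathbb Z).$$

### 2.3 Main Result

We can now answer the question from the introduction.

**Theorem 2.1 (Limit Dynamics).** Under Assumptions 2.1 and 2.2, for every $u_0$ there are an elementary set $A$ and integers $\ell,q\ge1$ with the following properties.

1. The residuals $r_{t_k}$ eventually lie in $A$, and they equidistribute in $A$ with respect to volume.
2. The translates of $A$ by $\Lambda$ cover every point of $\mathbb R^m$ exactly $\ell$ times. In particular, $\operatorname{vol}A=\ell\,\eta^m\det(\Gamma\Gamma^\top)$.
3. There are $x\in\mathbb R^m$ and $\Lambda$-periodic piecewise affine maps $\Phi_0,\dots,\Phi_{q-1}$ such that, for all large $l$,
$$r_{t_{ql+j}}=\Phi_j(x-lb)\qquad(0\le j<q).$$

Only finitely many sets $A$ occur as $u_0$ varies.

By part 1, the closure of $A$ is the smallest closed set that eventually contains the $r_{t_k}$. We call $A$ the *trap*. Part 3 turns sums of residuals into sums along a rotation, which Assumption 2.3 controls. The sum of the first $t$ residuals is thus linear in $t$ up to a polylogarithmic error, and (1) cancels the linear term. Meanwhile the component of $\hat u_t$ along $\bar u$ grows like $t^2$.

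**Theorem 2.2 (Convergence Rate).** Under Assumptions 2.1–2.3, and hence for almost every separable data set, every initialization gives
$$\Delta(\hat u_t)=\mathcal O\Big(\frac{\log^{m+2}t}{t^2}\Big),\qquad \Big\|\frac{\hat u_t}{\|\hat u_t\|}-\bar u\Big\|=\mathcal O\Big(\frac{\log^{m+2}t}{t^2}\Big).$$
For the iterates $u_t$, both errors are $\mathcal O(1/t)$. If $m\ge2$, both exponents are exact:

1. $\limsup_t t^2\Delta(\hat u_t)>0$.
2. For any $\varepsilon_t\to0$, the set of times with $\Delta(u_t)\le\varepsilon_t/t$ has density zero.

### 2.4 Examples

When the support vectors make pairwise obtuse or right angles, the trap is explicit. The dynamics is then an abelian sandpile in the sense of Dhar (1990) and Gabrielov (1993), and the following is their uniqueness of recurrent states in our setting.

**Proposition 2.1.** Suppose Assumptions 2.1 and 2.2 hold, and $\langle z_i,z_j\rangle\le0$ for all $i<j\le m$. Then for every $u_0$ one may take $\ell=q=1$, and
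$$A=\{r\in X:\ r-Gh\notin X\text{ for all nonzero }h\in\mathbb Z^m_{\ge0}\}.$$

In general the trap is not a single tile, so Lemma 2.5 is needed.

**Proposition 2.2.** There is a nonempty open set of data sets with $n=d=m=5$ such that, for almost every one of them, some initialization has $\ell\ge2$.

Finally, Theorem 2.2 needs an arithmetic condition.

**Proposition 2.3.** Let $Z=\{e_1,e_2\}$, $\eta=1$ and $u_0=(1,\tfrac12)$. For any $\varepsilon_t\to0$ there is an $\alpha$ such that $\Delta(\hat u_t)>\varepsilon_t/t$ for infinitely many $t$.

## 3 Complete Hinge for Non-Separable Data

For data that are hard to separate, Lizama raises the threshold whenever the hinge loss is at most a tolerance $\zeta$. Section 2 is the case $\zeta=0$. We now take the other extreme, $\zeta=\infty$, so that $\beta_t=\alpha t$.

When $u_0=0$, the vectors $u_t/(\alpha t)$ are the iterates of full-batch Pegasos without projection (Shalev-Shwartz et al., 2011) for
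$$J(w)=\frac{\alpha}{2\eta n}\|w\|^2+\frac1n\sum_{i=1}^n\max\{1-\langle w,z_i\rangle,0\}.$$
This change of variables appears in Panagiotakopoulos and Tsampouka (2013). The standard guarantee for a weighted average of these iterates is an objective gap of $\mathcal O(1/t)$ (Lacoste-Julien et al., 2012).

In this section $w^*$ is the minimizer of $J$, and the rows of $\Gamma$ are the $m$ points with $\langle w^*,z_i\rangle=1$. We keep the definitions of $G$, $\Lambda$ and $r_t$, and put
$$b=\alpha\mathbf 1-\eta\,\Gamma\sum_{i:\langle w^*,z_i\rangle<1}z_i .$$

**Theorem 3.1 (Soft Margin).** Let $\zeta=\infty$. For almost every data set, separable or not, and every $u_0$, the vector $\hat w_t=\hat u_t/(\alpha t^2)$ satisfies
$$\|\hat w_t-w^*\|=\mathcal O\Big(\frac{\log^{m+2}t}{t^2}\Big),\qquad J(\hat w_t)-J(w^*)=\mathcal O\Big(\frac{\log^{m+2}t}{t^2}\Big).$$
If $m\ge1$, the conclusions of Theorem 2.1 also hold.

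The proof is in Appendix B.

## 4 Discussion

The $1/t$ error of the complete hinge comes from a fixed offset plus a quasi-periodic oscillation, and one linear filter, independent of the data, removes both. The results are asymptotic. Unlike the bounds of Ji et al. (2021), their constants depend on arithmetic properties of the data. They describe what the gradient descent trajectory contains, and we make no claim that (1) competes with a dedicated SVM solver. Three questions remain open.

**Logarithms.** We have not optimized the exponent $m+2$. What is the right power, and does the rescaled error of $\hat u_t$ have a limit law over random data?

**Structured Gram Matrices.** Integer features and multiclass losses can violate Assumption 2.2(b). Two strands may then meet a tie at the same moment and exchange places. Can this produce rates strictly between $1/t$ and $1/t^2$ for almost every $\alpha$?

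**Neural Networks.** Our proofs use that the updates eventually lie in a fixed lattice. A ReLU network with one trained layer also has finitely many possible updates, but we do not know whether (1) accelerates it.

## References

R. Adler, T. Nowicki, G. Świrszcz, C. Tresser, S. Winograd. Error diffusion on acute simplices: invariant tiles. *Israel J. Math.*, 2017.

V. Apidopoulos, T. Poggio, L. Rosasco, S. Villa. Iterative regularization in classification via hinge loss diagonal descent. arXiv:2212.12675, 2022.

F. Bach. On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*, 2021.

D. Dhar. Self-organized critical state of sandpile automaton models. *Phys. Rev. Lett.*, 1990.

A. Gabrielov. Abelian avalanches and Tutte polynomials. *Physica A*, 1993.

C. S. Güntürk. Approximating a bandlimited function using very coarsely quantized data: improved error estimates in sigma-delta modulation. *J. Amer. Math. Soc.*, 2004.

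C. S. Güntürk, N. T. Thao. On the geometry and regularity of invariant sets of piecewise-affine automorphisms on the Euclidean space. *Ergodic Theory Dynam. Systems*, 2020.

Z. Ji, N. Srebro, M. Telgarsky. Fast margin maximization via dual acceleration. *ICML*, 2021.

Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. *ALT*, 2021.

S. Lacoste-Julien, M. Schmidt, F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.

J. Lizama. Implicitly maximizing margins with the hinge loss. arXiv:2006.14286, 2020.

C. Panagiotakopoulos, P. Tsampouka. The stochastic gradient descent for the primal L1-SVM optimization revisited. arXiv:1304.6383, 2013.

W. M. Schmidt. Metrical theorems on fractional parts of sequences. *Trans. Amer. Math. Soc.*, 1964.

S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter. Pegasos: primal estimated sub-gradient solver for SVM. *Math. Program.*, 2011.

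D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

D. Volk. Attractors of piecewise translation maps. arXiv:1708.03780, 2017.

M. Wang, Z. Min, L. Wu. Achieving margin maximization exponentially fast via progressive norm rescaling. arXiv:2311.14387, 2023.

A. Zorich. Deviation for interval exchange transformations. *Ergodic Theory Dynam. Systems*, 1997.

## Appendix A: Proofs for Section 2

**Proof of Lemma 2.1.** Fix $b$ and write $P=G^{-1}$. Inversion preserves null sets. Each rational relation excluded by Assumption 2.2 confines $P$ or $G$ to a hyperplane or to the empty set, so that assumption holds almost everywhere. For Assumption 2.3 we use a first-moment argument in the style of Schmidt (1964).

*Step 1: a convergent series.* Write $[s]=\operatorname{dist}(s,\mathbb Z)$, and set
$$\varphi(s)=\frac1{(1+|s|)\log^{1+1/(2m)}(2+|s|)},\qquad \chi(s)=\frac1{[s]\log^{3/2}(1/[s])},\qquad \psi(\xi)=\chi(\langle\xi,b\rangle)\prod_{i=1}^m\varphi(\xi_i).$$
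The function $\varphi$ is integrable and decreasing in $|s|$, and $\chi$ is integrable over a period. Splitting the $\xi_1$-axis into periods of $\chi(b_1\xi_1)$ shows that $\int\varphi(\xi_1)\chi(b_1\xi_1+a)\,d\xi_1$ is bounded uniformly in $a$. Hence $\int\psi<\infty$.

Let $\mathcal K$ be the set of symmetric $P$ with eigenvalues in $[1/D,D]$. Both $\mathcal K$ and Lebesgue measure are invariant under orthogonal conjugation, and the first column of $P\in\mathcal K$ has bounded density. So for $h\ne0$ the vector $Ph$ has density at most $C\|h\|^{-m}$, supported where $\|h\|/D\le\|\xi\|\le D\|h\|$. The sum of these densities over $h\in\mathbb Z^m\setminus\{0\}$ is bounded uniformly in $\xi$. Therefore
$$\int_{\mathcal K}\sum_{h\ne0}\psi(Ph)\,dP\le C\int\psi<\infty .$$
Since $D$ is arbitrary, $\sum_{h\ne0}\psi(G^{-1}h)<\infty$ for almost every $G$.

*Step 2: discrepancy.* Fix such a $G$. We may assume $K\ge5$. Enlarge or shrink $Q$ by $1/K$ on each side, and convolve the indicator with a smooth bump supported in $(-1/K,1/K)^m$. This gives smooth functions $f^-\le\mathbb 1_Q\le f^+$ with integrals $\operatorname{vol}Q+\mathcal O(1/K)$, and
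$$|\widehat{f^\pm}(\xi)|\le\frac{C}{(1+\|\xi\|/K)\prod_i(1+|\xi_i|)}\le C\log^{m+1/2}K\,\prod_i\varphi(\xi_i).$$
The second inequality uses $\log(2+\|\xi\|)\le\log(2K)+\log(1+\|\xi\|/K)$.

By Poisson summation,
$$\sum_{l<K}\sum_{\lambda\in\Lambda}f^\pm(\lambda-lb)=\frac1{\det G}\sum_{\xi\in G^{-1}\mathbb Z^m}\widehat{f^\pm}(\xi)\sum_{l<K}e^{-2\pi il\langle\xi,b\rangle}.$$
The term $\xi=0$ is $K\operatorname{vol}Q/\det G+\mathcal O(1)$. For $\xi\neq0$ and $s=\langle\xi,b\rangle$, the inner sum has modulus at most $\min\{K,1/[s]\}\le\chi(s)\log^{3/2}K$. These terms therefore total at most $C\log^{m+2}K\sum_{h\ne0}\psi(G^{-1}h)$, which gives Assumption 2.3.

*Step 3: data sets.* For almost every $Z$, any $d$ or fewer points are linearly independent, and no $d+1$ points lie on an affine hyperplane. This gives Assumption 2.1. For each of the finitely many candidate sets of support vectors, the map $\Gamma\mapsto\eta\Gamma\Gamma^\top$ is a submersion on matrices of full row rank. It therefore pulls the exceptional null set back to a null set. ∎

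From now on put
$$p=\omega\Big/\sum_i\omega_i,\qquad \Pi r=r-\langle p,r\rangle\mathbf 1 .$$
Then $p$ is a positive probability vector and $\sum_ip_iz_i=\gamma^2w^*$. Since $\langle p,\Pi r\rangle=0$, compactness gives a $c>0$ with
$$\min_i(\Pi r)_i\le-c\|\Pi r\|\qquad\text{for all }r. \tag{3}$$

**Proof of Lemma 2.2.** Write $u_t=s_tw^*+v_t$ with $v_t\perp w^*$. Then $s_t=\sum_ip_i\langle u_t,z_i\rangle$ and $s_{t+1}\ge s_t+\eta\gamma^2|S_t|$. The threshold rises only when $\beta_t\le s_t$, so $\beta_t\le s_t+C$ for all $t$. Every step raises $s_t$ or $\beta_t$ by at least a fixed amount, so $s_t\ge ct-C$.

Once $s_t\ge0$, each $i\in S_t$ has $\langle v_t,z_i\rangle\le\beta_t-s_t\le C$. Hence $\|v_{t+1}\|^2\le\|v_t\|^2+C$, and $\|v_t\|=\mathcal O(\sqrt t)$. For $j>m$ it follows that
$$\langle u_t,z_j\rangle-\beta_t\ge(\langle w^*,z_j\rangle-1)s_t-\mathcal O(\sqrt t)\to\infty .$$
So after some time only support vectors are used, and the component $u^\perp$ of $u_t$ orthogonal to them is constant. This gives the formula for $u_t$.

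After that time, $r_{t+1}=T(r_t)$ unless a coordinate of $r_t$ is zero. Residuals at two distinct such times differ by $GN-kb$ for a nonzero integer vector $(N,k)$. By Assumption 2.2(b), each coordinate is therefore zero at most once. ∎

**Proof of Lemma 2.3.** Put $\sigma=\langle p,r\rangle$, $v=\Pi r$ and $V=v^\top G^{-1}v$. There are two kinds of step.

- A *threshold step* occurs when $r\in X$, which implies $\sigma>0$. It lowers $\sigma$ by $\alpha$ and fixes $V$.
- A *weight step* uses the nonempty set $S=\{i:r_i\le0\}$. It raises $\sigma$ by $\eta\gamma^2|S|$. Since $v^\top G^{-1}\mathbf 1=0$, it changes $V$ by $2\sum_{i\in S}v_i+\mathcal O(1)$.

All times below are uniform over a bounded set of starting points, and the constants do not depend on that set. After finitely many steps, $\sigma>-\alpha$ holds forever. Then $v_i\le\alpha$ for $i\in S$, and $S$ contains the index minimizing $v_i$. By (3), a weight step lowers $V$ by at least $1$ whenever $V$ exceeds a fixed constant.

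The number of weight steps tends to infinity, because $\sigma$ is bounded below. So eventually $\|v\|_\infty\le C$ forever. From then on every step with $\sigma>C$ is a threshold step, so $\sigma$ is eventually bounded above by a fixed constant too. This gives $B_0$.

In particular, orbits from a bounded set stay in a bounded set. Each weight step raises $\langle\mathbf 1,G^{-1}r\rangle$ by at least $1$, so the number of consecutive weight steps is bounded. ∎

**Proof of Lemma 2.4.** Choose a box $Q\subset X$ that contains $B_0\cap X$ and meets every coset of $\Lambda$. Since $F^k(Q)\subset Q$ for large $k$, the set $B_*=\bigcup_{k\ge0}F^k(Q)$ is elementary, and $F(B_*)\subset B_*$. Define
$$c_k(y)=\#\big(F^k(B_*)\cap(y+\Lambda)\big).$$
This function is piecewise constant and at least $1$. It satisfies $c_{k+1}(y)\le c_k(y)$ and $c_{k+1}(y)\le c_k(y+b)$.

Let $\nu$ be the minimum of $c_k(y)$ over all $k$ and $y$. Then some $c_{k_0}$ equals $\nu$ on a nonempty open set $U$. By Assumption 2.2(a) and compactness of the torus, there is a $k_1$ such that every $y$ has $y+jb\in U+\Lambda$ for some $0\le j\le k_1$. Thus
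$$c_{k_0+k_1}(y)\le c_{k_0+j}(y)\le c_{k_0}(y+jb)=\nu .$$

Put $\Omega=F^{k_0+k_1}(B_*)$. Both $\Omega$ and its subset $F(\Omega)$ have exactly $\nu$ points in each coset, so they are equal. Hence $F$ maps the $\nu$ points of $\Omega$ in $y+\Lambda$ onto the $\nu$ points in $y-b+\Lambda$, and is bijective on $\Omega$. Property 3 holds because every bounded subset of $X$ is eventually mapped into $Q$. ∎

**Proof of Lemma 2.5.** Call $(N,k)\in\mathbb Z^m\times\mathbb Z$ a *vertex* on *level* $k$, and put $r_y(N,k)=y+GN-kb$. Draw a *$y$-arrow*
$$(N,k)\longrightarrow\big(N+\mathbb 1[r\le0],\ k+\mathbb 1[r\in X]\big),\qquad r=r_y(N,k).$$
Following an arrow applies $T$ to $r_y$. A strand $N$ over $y$ thus traces a bi-infinite path of $y$-arrows whose last vertex on level $k$ is $(N_k,k)$. The $\nu$ paths are vertex-disjoint, since paths that meet stay together.

Along these paths, $r_y$ lies in the bounded set $W=\bigcup_{t\ge0}T^t(\Omega)$. Choose $M\ge1$ so that $F^M$ maps into $\Omega$ every point of $X$ within distance $1$ of $\Omega$. Let $L=7m(M+1)$.

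Suppose first that $y'=y+\varepsilon e_i$ with $|\varepsilon|<\delta\le1$. Call a vertex *disputed* if $r_y\in W$ and $|(r_y)_i|\le\delta$ there. At every undisputed vertex of the $\nu$ paths, $r_y$ and $r_{y'}$ have the same signs, so the $y$-arrow and the $y'$-arrow agree.

*Disputed vertices are far apart.* Suppose two distinct disputed vertices have levels at most $L$ apart. Their difference $(N,k)\ne0$ satisfies $|k|\le L$ and $GN-kb\in W-W$. It therefore lies in a finite set that depends on neither $y$ nor $\delta$. It also satisfies $|(GN-kb)_i|\le2\delta$. By Assumption 2.2(b), this is impossible for every $i$ once $\delta$ is small. Fix such a $\delta$.

*Clean levels give bijections.* Call $k$ *clean* if no disputed vertex has its level in $[k-M,k]$. Among any $L$ consecutive indices, at most $2(M+1)$ are not clean.

Let $k$ be clean and let $N$ be a strand over $y$. Its path from $(N_{k-M},k-M)$ to $(N_k,k)$ is also a path of $y'$-arrows, with $r_{y'}\in X$ at both ends. Hence
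$$r_{y'}(N_k,k)=F^M\big(r_{y'}(N_{k-M},k-M)\big)\in\Omega .$$
So exactly one strand $\pi_k(N)$ over $y'$ takes the value $N_k$ at index $k$. Distinct strands have distinct values at $k$. The map $\pi_k$ is therefore an injection between two sets of size $\nu$, and so a bijection.

*The bijections coincide.* Let $k<k'$ be consecutive clean indices. The levels from $k$ to $k'$ contain at most one disputed vertex, and it lies on at most one of the $\nu$ paths. Every other strand $N$ follows $y'$-arrows from $(N_k,k)$ to $(N_{k'},k')$, so $\pi_k(N)=\pi_{k'}(N)$. Two bijections that agree except possibly at one point are equal.

Thus $\pi_k$ is the same map $\pi$ for all clean $k$, and $N$ agrees with $\pi(N)$ at every clean index. For general $y'$, change one coordinate at a time. The resulting strand differs from $N$ at no more than $2m(M+1)<L/3$ of any $L$ consecutive indices. ∎

**Proof of Lemma 2.6.** *Labels.* Suppose two strands over the same point are joined by a chain of at most three closeness relations. Then they agree at some index, so they are equal.

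Consequently, when $\|y-y'\|_\infty<\delta$, closeness defines a bijection $\pi_{y'y}$ from the strands over $y$ to those over $y'$. Moreover, $\pi_{y''y'}\pi_{y'y}=\pi_{y''y}$ whenever the three points are pairwise within $\delta$. We can therefore transport strands along a segment in short steps, and the result does not depend on the subdivision. Transport around a triangle is the identity, because the triangle can be cut into triangles of diameter less than $\delta$.

Label the strands over $0$ arbitrarily, and transport the labels to each $y$ along the segment from $0$. The triangle $0,y,y'$ shows that $N^s(y)$ is close to $N^s(y')$ whenever $\|y-y'\|_\infty<\delta$.

*Piecewise constancy.* Fix $k$, and consider the set of the $\nu$ windows $(N_k,\dots,N_{k+L-1})$ of strands over $y$. This set is piecewise constant in $y$, because $\Omega$ is elementary and $F(r)-r$ is piecewise constant. Let $y,y'$ be within $\delta$ of each other in a box where it is constant. The windows of $N^s(y)$ and $N^s(y')$ agree at some index, whereas distinct windows in the set differ at every index. So the two windows are equal. By convexity, $N^s_k$ is constant on the box.

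*Periodicity.* Let $(h,j)\in\mathbb Z^m\times\mathbb Z$. If $N$ is a strand over $y$, then $(N_{k+j}-h)_k$ is a strand over $y+Gh-jb$. This operation preserves closeness. The permutation of labels that it induces is therefore locally constant in $y$, and hence constant.

We obtain a homomorphism from $\mathbb Z^{m+1}$ to the symmetric group on $\nu$ letters. It is trivial on $q\mathbb Z^{m+1}$, so
$$N^s_k(y+qGh-qlb)=N^s_{k+ql}(y)-qh .$$
Substituting into the definition of $\Psi^s_k$ proves the lemma. ∎

For the next two proofs, fix a box $Q_0$ that meets every coset of $\Lambda$, and put
$$\vartheta(x)=\frac{\mathbb 1_{Q_0}(x)}{\#(Q_0\cap(x+\Lambda))}.$$
This function is piecewise constant, and its $\Lambda$-translates sum to $1$.

**Proof of Theorem 2.1.** By Lemmas 2.2 and 2.4, from some index $k_0$ on, the $r_{t_k}$ form an orbit of $F$ in $\Omega$. Put $y=r_{t_{k_0}}+k_0b$. Then $r_{t_k}=\Psi^s_k(y)$ for some label $s$ and all $k\ge k_0$. Lemma 2.6 gives part 3, with $\Phi_j(\cdot)=\Psi^s_j(q\,\cdot)$ and $x=y/q$.

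Let $\mu$ be the law of $\Phi_j(x')$, where $j$ is uniform on $\{0,\dots,q-1\}$ and $x'$ independently has density $\vartheta/\det G$. Modulo $\Lambda$, the point $x'$ is uniform on the torus. By Weyl's theorem, $r_{t_k}$ visits each elementary set $E\subset\Omega$ with limiting frequency $\mu(E)$. Applying this to $E$ and to $F(E)$ shows that $\mu$ is $F$-invariant.

On each of its boxes, $\Phi_j$ has the form $x'\mapsto qx'+\text{const}$. So $\mu$ has a piecewise constant density $g$. Since $F$ is a volume-preserving bijection of $\Omega$, we have $g\circ F=g$ almost everywhere. Both sides are piecewise constant, so equality holds everywhere on $\Omega$.

Let $A\subset\Omega$ be the level set of $g$ that contains $r_{t_{k_0}}$. It is elementary and satisfies $F(A)=A$. It contains the rest of the orbit, so $\mu(A)=1$. Hence $\mu$ is uniform on $A$, which is part 1.

The count $\#(A\cap(y+\Lambda))$ is piecewise constant, $\Lambda$-periodic, and invariant under $y\mapsto y-b$. By Assumption 2.2(a) it is a constant $\ell$, which is part 2.

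Finally, suppose two traps intersect. Their intersection is elementary and invariant, so both orbits enter it and remain there. It then has full measure in both traps, and they coincide. Hence there are at most $\nu$ traps. ∎

**Proof of Theorem 2.2.** *Sums of residuals.* For a box $Q=\prod_i(a_i,a_i']$,
$$x_i\mathbb 1_Q(x)=a_i\mathbb 1_Q(x)+\int_{a_i}^{a_i'}\mathbb 1_{Q\cap\{x_i>s\}}(x)\,ds .$$
So the estimate in Assumption 2.3 extends from box indicators to affine functions times box indicators. If $f$ is piecewise affine on $\Omega$, then $f\circ\Phi_j$ is the $\Lambda$-periodization of $\vartheta\cdot(f\circ\Phi_j)$, which is a finite sum of such functions. Theorem 2.1(3) now gives
$$\sum_{k_0\le k<K}f(r_{t_k})=K\int f\,d\mu+\mathcal O(\log^{m+2}K).$$

Let $\tau(r)$ be the return time to $X$. Apply this estimate to $f(r)=\sum_{s<\tau(r)}(T^s(r)-\bar r)$, with the vector $\bar r$ chosen so that $\int f\,d\mu=0$. Since stages have bounded length,
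$$\sum_{s<t}r_s=t\bar r+\mathcal O(\log^{m+2}t). \tag{4}$$

*Upper bounds.* We have $\hat u_t=\sum_{s<2t}u_s-2\sum_{s<t}u_s$. So Lemma 2.2 and (4) give
$$\hat u_t=\hat\beta_tw^*+\mathcal O(\log^{m+2}t),\qquad \hat\beta_t=\sum_{s<t}(\beta_{s+t}-\beta_s). \tag{5}$$
Bounded stage lengths give $\beta_t=\Theta(t)$ and $\hat\beta_t=\Theta(t^2)$. The directional rates follow from (5) and from $u_t=\beta_tw^*+\mathcal O(1)$. The margin gap is at most $\max_i\|z_i\|$ times the directional error.

*Lower bounds.* For any $u$ we have $\gamma\|u\|\ge\gamma\langle u,\bar u\rangle=\langle p,\Gamma u\rangle$. With (3), this gives
$$\Delta(u)\ge c\,\|\Pi\Gamma u\|/\|u\|. \tag{6}$$
Let $m\ge2$, so that $\Pi\ne0$, and note that $\Pi\Gamma u_t=\Pi r_t$.

For claim 1, let $E_t=\sum_{s<t}\Pi(r_s-\bar r)$, which is $o(t)$ by (4). If $t^2\Delta(\hat u_t)\to0$, then (6) gives $E_{2t}-2E_t=\Pi\Gamma\hat u_t\to0$. Telescoping,
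$$E_t=-\sum_{j\ge0}2^{-j-1}\big(E_{2^{j+1}t}-2E_{2^jt}\big)\to0 .$$
Then $\Pi r_t\to\Pi\bar r$, which contradicts equidistribution in a set of positive volume.

For claim 2, suppose $\Delta(u_t)\le\varepsilon_t/t$ with $t_k\le t<t_{k+1}$. Then $\|\Pi r_t\|=\mathcal O(\varepsilon_t)$ by (6). The difference $r_t-r_{t_k}$ ranges over a finite set, so $r_{t_k}$ lies within $\mathcal O(\varepsilon_t)$ of a fixed finite union of lines. These lines have volume zero, so such $k$ have density zero by Theorem 2.1(1). Stages have bounded length, so such $t$ have density zero too. ∎

**Proof of Proposition 2.1.** The matrix $G$ is positive definite with nonpositive off-diagonal entries. It is classical that its inverse then has nonnegative entries. Fix $y$, and let
$$C_k=\{N\in\mathbb Z^m:y+GN>kb\}.$$
This set is nonempty, bounded below by $k\omega-G^{-1}y$, and closed under coordinatewise minimum. It therefore has a least element $N_k^*$, which is its only minimal element. Equivalently, the set $A^*$ displayed in the proposition meets $y-kb+\Lambda$ exactly at $y+GN_k^*-kb$.

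Take $k\ge0$ so large that $N_k^*\ge0$ for all $y\in\Omega$. For such $y$, follow the $y$-arrows from $(0,0)$. Suppose the path is at $(N,j)$ with $j\le k$ and $N\le N_k^*$, and that the $i$th coordinates of $N$ and $N_k^*$ agree. Then
$$(y+GN-jb)_i\ge(y+GN_k^*-kb)_i>0,$$
so coordinate $i$ is not incremented. Hence $N\le N_k^*$ through level $k$.

The last vertex on level $k$ has $N\in C_k$, so $N=N_k^*$ there. This shows $\Omega=F^k(\Omega)\subset A^*$. It follows that $\nu=1$ and $A=\Omega=A^*$. ∎

**Proof of Proposition 2.2.** By rescaling we may take $\eta=1$ and $\alpha=61/2$. Call the indices $1,2,3$ *light* and $4,5$ *heavy*. The light vectors will be used together in every odd stage. The heavy vectors will act as a clock that keeps their other uses apart.

*Construction.* Let
$$H_0=I_3+20\,\mathbf 1\mathbf 1^\top,\qquad C_0=\begin{pmatrix}1&1\\1&-1\\-1&1\end{pmatrix},\qquad U_i=\{\phi\in\mathbb R^2:0.42<-(C_0)_{ij}\phi_j<0.48,\ j=1,2\}.$$
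Choose tiny $\omega_4,\omega_5>0$ with $1,\omega_4,\omega_5$ rationally independent. There is then a $K$ such that any $K$ consecutive points of any orbit of the rotation of $\mathbb R^2/\mathbb Z^2$ by $-2(\omega_4,\omega_5)$ visit each $U_i$. For light $i$, choose $\omega_i=\frac12+\tau_i$ with $\tau_i>0$ tiny and less than $10^{-4}/K$.

Take the off-diagonal entries of $G$ from $H_0$ among light indices and from $C_0$ between light and heavy indices, and set $G_{45}=0$. Solve $G\omega=\alpha\mathbf 1$ for the diagonal. The light block $H$ is then as close to $H_0$ as we wish, and $G_{jj}\approx30/\omega_j$ is as large as we wish for heavy $j$. So $G$ is positive definite, and it is the Gram matrix of five support vectors in $\mathbb R^5$.

All these properties persist for nearby $G$, whose light–heavy block $C$ is near $C_0$. This defines the open set. Take a data set in it that satisfies Assumption 2.2. We compute below with $H_0$ and $C_0$, and every bound leaves room for the perturbation.

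*Invariants.* Let $\phi$ be the heavy part of $G^{-1}r_t$ minus $(\frac12,\frac12)$. Start with $\phi=\phi_0$ near $0$ and with the light part $r_0^{\rm light}$ near $\mathbf 1$. Choose this start so that no coordinate of $r_t$ ever vanishes, which excludes only a null set.

Let $w\in\mathbb R^3$ start at $0$, decrease by $\tau$ at each threshold step, and increase by $e_i$ whenever a light vector $i$ is used in an even stage. Put $a=Hw$ and $\xi=r_0^{\rm light}+C(\phi-\phi_0)$. We show by induction on time that
$$-0.4\le a_i\le25,\qquad w_i\le1.5,\qquad|\phi_j|\le0.51, \tag{7}$$
and that each odd stage uses the three light vectors together in its first step and never again. Note that (7) gives $-0.03\le\xi_i\le2.03$, and $\xi_i+\xi_j\ge0.97$ for $i\ne j$.

- *Odd stages.* The light residual begins at $a+\xi-H\mathbf 1/2$, which is negative because $H_0\mathbf 1/2=30.5\cdot\mathbf 1$. So all three light vectors are used. For the rest of the stage the light residual is $a+\xi+H\mathbf 1/2>0$.
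- *Even stages.* The light residual is $a+\xi$. Two light vectors cannot be used together, since that needs $a_i+a_j\le-0.97$. Suppose $i$ is used, and let $j,l$ be the other light indices. Then $a_i\le0.03$, so $w_i=(41a_i-20a_j-20a_l)/61<0.3$. Also $w_i=(a_i-20w_j-20w_l)/21>-2.9$, so $a_j=a_i+w_j-w_i<4.5$, and likewise for $a_l$. After the step, $w_i<1.3$ and every coordinate of $a$ lies in $(19,24.5)$.
- *The clock.* By (7), the light part of $G^{-1}r$ is bounded by an absolute constant. So for heavy $j$ we have $r_j=G_{jj}(G^{-1}r)_j+\mathcal O(1)$. Thus $j$ is used only when $(G^{-1}r)_j\le0.001$, and a threshold step occurs only when $(G^{-1}r)_j\ge-0.001$. This preserves the bound on $\phi$.
- *Drift.* Threshold steps lower $w$ and $a$, and $2K+2$ of them lower each $a_i$ by less than $0.03$. Among any $K$ consecutive even stages there is one with $\phi\in U_i+\mathbb Z^2$. By (7), $\phi\in U_i$ in that stage, so $\xi_i<0.2$. Hence, once $a_i<-0.25$, some light vector is used within the next $K$ even stages. This lifts $a_i$ above $19$ before it can reach $-0.4$.

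This completes the induction.

*Multiplicity.* Let $E=\{r:r_1,r_2,r_3\le\alpha\}$. We have shown that $r_{t_k}\in E$ exactly when $k$ is even. So $A\cap E$ is a nonempty elementary set. The classes of $r_{t_k}$ modulo $\Lambda$ for large odd $k$ are dense in the torus, so one of them meets $A\cap E$. If $\ell=1$, that $r_{t_k}$ would itself lie in $E$, a contradiction. ∎

**Proof of Proposition 2.3.** Let $\alpha\in(0,\frac12)$ be irrational, so that no ties occur. Let $\operatorname{sq}$ be the $1$-periodic function equal to $1$ on $[0,\frac12)$ and to $-1$ on $[\frac12,1)$.

The coordinates of $u_{t_k}$ are the least elements of $\mathbb Z$ and of $\mathbb Z+\frac12$ above $k\alpha$. Their difference is $\frac12\operatorname{sq}(k\alpha)$, and $t_k=k+\lfloor2k\alpha\rfloor$. Each weight step flips the sign of this difference, so the times of weight steps contribute $\mathcal O(1)$ to its partial sums. For $t=t_K$ we therefore get
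$$\langle\hat u_t,e_1-e_2\rangle=\tfrac12\sum_{K\le k<2K}\operatorname{sq}(k\alpha)-\tfrac12\sum_{k<K}\operatorname{sq}(k\alpha)+\mathcal O(1).$$

Take $\alpha=h/q+\varepsilon$, with $h/q$ in lowest terms, $q$ odd and $\varepsilon>0$ small, and let $K=\lfloor1/(2q\varepsilon)\rfloor$. Cut $[0,1)$ into $2q$ equal intervals, numbered from $0$. For $k<K$, the point $k\alpha \bmod 1$ cycles through the even intervals, and $\operatorname{sq}$ sums to $1$ over each cycle. For $K<k<2K$ it cycles through the odd intervals, and each cycle sums to $-1$.

The display thus equals $-K/q+\mathcal O(q)$. Inequality (6) holds here with $p=(\frac12,\frac12)$. For all small irrational $\varepsilon$, it gives $\Delta(\hat u_t)\ge c/(qt)>\varepsilon_t/t$.

Fractions with odd denominator are dense, and any fixed number of iterates is locally constant in $\alpha$ near an irrational. So for each $t'$, the set of $\alpha$ with $\Delta(\hat u_t)>\varepsilon_t/t$ for some $t\ge t'$ contains a dense open subset of $(0,\frac12)$. Baire's theorem completes the proof. ∎

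## Appendix B: Proof for Section 3

**Proof of Theorem 3.1.** Optimality of $w^*$ gives $\alpha w^*=\eta\sum_{i=1}^n\omega_iz_i$ with $\omega_i\in[0,1]$. Here $\omega_i=0$ if $\langle w^*,z_i\rangle>1$, and $\omega_i=1$ if $\langle w^*,z_i\rangle<1$. Multiplying by $\Gamma$ shows that $\omega=(\omega_1,\dots,\omega_m)$ solves $G\omega=b$.

*Genericity.* Assumption 2.1 holds almost everywhere, as before. Fix candidate index sets for the points on the margin and for the points with $\langle w^*,z_i\rangle<1$. If the second set is empty, then $b=\alpha\mathbf 1$ and Lemma 2.1 applies. Otherwise $Z\mapsto(G,b)$ is a submersion wherever $\Gamma$ has full row rank, and we combine the first part of Lemma 2.1 with Fubini's theorem. So Assumptions 2.2 and 2.3 hold for almost every $Z$ with $m\ge1$. In particular, $\omega\in(0,1)^m$.

*Reduction.* The vector $\rho_t=u_t-\alpha tw^*$ satisfies
$$\rho_{t+1}=\rho_t+\eta\sum_{i=1}^n\big(\mathbb 1[i\in S_t]-\omega_i\big)z_i,\qquad i\in S_t\iff\langle\rho_t,z_i\rangle\le\alpha t\,(1-\langle w^*,z_i\rangle).$$
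Checking the three possible signs of $1-\langle w^*,z_i\rangle$ shows that
$$\big(\mathbb 1[i\in S_t]-\omega_i\big)\langle\rho_t,z_i\rangle\le0\qquad\text{for every }i.$$
Hence $\|\rho_t\|=\mathcal O(\sqrt t)$, and for large $t$ every $i>m$ has $\mathbb 1[i\in S_t]=\omega_i$. If $m=0$, then $\rho_t$ is eventually constant and the theorem follows. Otherwise the conclusion of Lemma 2.2 holds, with $T$ given by (2) and $X=\mathbb R^m$.

*Dissipation.* One step of $T$ changes $r^\top G^{-1}r$ by
$$2\sum_{i=1}^m r_i\big(\mathbb 1[r_i\le0]-\omega_i\big)+\mathcal O(1)\le-c\|r\|+C,$$
because $\omega\in(0,1)^m$. So the conclusion of Lemma 2.3 holds.

*Conclusion.* The proofs of Lemmas 2.4–2.6, of Theorem 2.1, and of (4) and (5) use only these two conclusions and Assumptions 2.1–2.3. They apply unchanged with $X=\mathbb R^m$ and $F=T$. In (5) we now have $\hat\beta_t=\alpha t^2$, which gives the bound on $\|\hat w_t-w^*\|$. The bound on the objective follows because $J$ is locally Lipschitz. ∎
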